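\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RT}{R^{\mathcal T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{When Causal Codes Attain the Causal Rate Distortion Function: A Criterion for Gaussian and Fast-Coupling Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The causal rate distortion function $R^c(D)$ is a lower bound on the rate of causal source codes. A necessary and sufficient condition for equality is derived for two classes of stationary ergodic sources. The first consists of Gaussian sources with squared error. The second consists of sources on Polish alphabets, with a bounded single-letter distortion continuous on a compact reproduction alphabet, for which a finite change of the past can be repaired by an $n$-step causal coupling at cost $o(\log n)$. Above the minimum distortion, causal codes attain $R^c(D)$ if and only if an encoder that observes only the infinitely remote past attains it. In this range, every ergodic finite-alphabet Markov source has a strict gap wherever $R^c(D)>0$. For a scalar Gaussian source with a spectral density, and $D$ strictly between zero and the variance, the gap vanishes exactly when the Szeg\H{o} integral diverges. The order $\log n$ is sharp: the criterion fails for a binary source with coupling cost $O(\log n)$. A strict gap at all intermediate levels is also proved for Gauss--Markov sources, stable or not, and for the directed information bound in fully observed LQG control, in both cases with nonsingular noise.
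\end{abstract}

\section{INTRODUCTION}

For a stationary ergodic source and a single-letter fidelity criterion, block codes operate arbitrarily close to Shannon's rate distortion function $R(D)$ \cite{gallager}. They do so by looking ahead. A code is causal if each reproduction letter is a function of the source letters seen so far \cite{ng}. The least rate of such codes is denoted by $r(D)$. Replacing functions by causal stochastic kernels, and entropy by mutual information, gives the causal rate distortion function (CRDF) $R^c(D)$ of Gorbunov and Pinsker \cite{gp}. It is the usual lower bound on $r(D)$, and its directed information form plays the same role in rate-limited control \cite{tanaka,kh}.

Stavrou, Charalambous and Kourtellaris \cite{sck} formulate the CRDF on Polish alphabets. They state a coding theorem according to which fixed-rate causal codes attain it, for bounded distortion and under an information stability condition. That statement cannot hold in general. For a fair coin with Hamming distortion and $0<D<1/2$, the theorem of Neuhoff and Gilbert \cite{ng} gives $r(D)=(1-2D)\log 2$, which exceeds $R^c(D)=R(D)$. The random codebook argument breaks down because the choice of a codeword depends on the whole source block. This leaves the question of when $r(D)=R^c(D)$.

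Memoryless sources are settled in \cite{ng}, and the high-resolution limit under squared error in \cite{lz}. Upper bounds on $r-R^c$ are given in \cite{do} for Gaussian sources. A logarithmic upper bound for general sources and control systems is given in \cite{ack}, where it is noted that the LQG bound is not known to be exactly achievable. The gap per component vanishes when many independent copies of a source are coded together \cite{tatikonda}. For a single use of a channel, the excess of entropy over mutual information is analyzed in \cite{leg,fhal}. Applied to a block of length $N$, those lower bounds exceed the mutual information by only $O(\log N)$, which disappears in the rate.

This paper gives a necessary and sufficient condition for $r(D)=R^c(D)$, for sources with memory and at every distortion above the minimum $D_{\min}$. The results are as follows.
\begin{itemize}
\item[1)] \emph{Criterion} (Theorem~\ref{main}). Let $\RT(D)$ be the rate distortion function of an encoder that observes only the remote past. For stationary ergodic Gaussian sources with squared error, and for bounded distortions when the coupling cost $\Gamma(n)$ of Definition~\ref{gamma} is $o(\log n)$,
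\[
r(D)=R^c(D)\iff \RT(D)=R^c(D).
\]
\item[2)] \emph{Strict gaps} (Section~IV-B). At intermediate distortion or cost levels, the bound is never attained for ergodic finite-alphabet Markov sources or for purely nondeterministic Gaussian sources. The same holds for Gauss--Markov sources and fully observed LQG plants with nonsingular noise, including unstable ones.
\item[3)] \emph{Sharpness} (Theorem~\ref{sharp}). The criterion fails for a binary source with Hamming distortion and $\Gamma(n)=O(\log n)$.
\end{itemize}

\noindent{\bf Method.}\\
A given code is applied to a virtual source, which has the same law as the true source and follows it causally. On a random fraction $1/n$ of the time blocks the virtual source evolves independently. The result is a causal kernel whose output entropy is that of the code. Its distortion is larger by order $(1+\Gamma(n))/n$. Its mutual information is smaller by order $(\log n)/n$, unless the output of the code can be predicted a block ahead. A code that attains $R^c(D)$ must therefore be predictable arbitrarily far ahead.

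\section{PROBLEM FORMULATION AND DIRECT CODING THEOREM}

Let $X=\{X_t:t\in\mathbb Z\}$ be a stationary ergodic source on a Polish alphabet $\mathcal X$. Nonstationary sources appear only where this is stated. Write $X^t=(\ldots,X_{t-1},X_t)$ and $X_s^t=(X_s,\ldots,X_t)$. The \emph{remote past} is $\T=\bigcap_t\sigma(X^t)$, modulo null sets. Rates are in nats. The reproduction alphabet $\mathcal Y$ and the distortion $\rho$ satisfy the following.

\begin{assumption}\label{ass}
One of two conditions holds.
\begin{itemize}
\item[(B)] $\mathcal Y$ is a compact metric space, and $\rho:\mathcal X\times\mathcal Y\to[0,1]$ is Borel and continuous in $y$.
\item[(G)] $\mathcal X,\mathcal Y$ are Euclidean spaces, $X$ is zero-mean Gaussian, and $\rho(x,y)=|Cx-y|^2$ for a fixed matrix $C$.
\end{itemize}
\end{assumption}

Put $D_{\min}=\E\inf_y\rho(X_0,y)$ and $D_{\max}=\inf_y\E\rho(X_0,y)$.

\subsection{Kernels, Codes and Rate Distortion Functions}

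A reconstruction of length $N$ is a random vector $Y=Y_1^N$ jointly distributed with $X$. Its rate and distortion are
\[
\iota(Y)=\frac1N I(X;Y),\qquad d(Y)=\frac1N\sum_{t=1}^N\E\rho(X_t,Y_t).
\]

\begin{definition}\label{classes}
A reconstruction is
\begin{enumerate}
\item a \emph{causal kernel} if, for each $t$, the conditional law of $Y_1^t$ given $X$ depends only on $X_1^t$;
\item a \emph{causal code} if $Y_t=f_t(X_1^t)$ for measurable maps with countable range, so that $\iota(Y)=H(Y)/N$;
\item a \emph{remote kernel} if $Y$ has finite range and its conditional law given $X$ is $\T$-measurable.
\end{enumerate}
The functions $R^c(D)$, $r(D)$ and $\RT(D)$ are the values of
\[
\lim_{\eta\downarrow0}\ \inf\{\iota(Y):d(Y)\le D+\eta\}
\]
over these three classes, respectively. All lengths are allowed, and $\inf\emptyset=\infty$. The infimum of $\iota(Y)$ over causal kernels of length $N$ with $d(Y)\le D$ is denoted by $R_N^c(D)$.
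\end{definition}

Each class is closed under concatenation, that is, under conditionally independent use on consecutive time blocks. Mutual information is subadditive under this operation. Hence the three functions are convex, nonincreasing and lower semicontinuous, and $N$ may be restricted to large multiples of any given integer. The functions $R_N^c$ are also convex, since causal kernels form a convex set. For $D>D_{\min}$, scalar quantizers show that $r$ and $R^c$ are finite, and $R^c(D)=\lim_N R_N^c(D)$ is the CRDF of \cite{sck}.

Quantizing the letters $Y_t$ finely enough changes a finite distortion arbitrarily little and does not increase the rate. Thus reconstructions with finite range suffice in all three definitions.

The function $r$ measures rate by entropy, as in \cite{ng}. The next lemma shows that it is also the fixed-rate operational function of \cite{sck}. The phase cycling in its proof is taken from \cite[Sec.~9.8]{gallager}.

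\begin{lemma}\label{fixed}
If $R>r(D)$ and $\eta>0$, then for all large $N$ there is a causal code with at most $e^{NR}$ output sequences and distortion at most $D+\eta$. If $R<r(D)$, no such code exists for small $\eta$.
\end{lemma}
\begin{IEEEproof}
The second statement holds because entropy is at most the logarithm of the number of values.

For the first, take a code $f$ of length $n$ with finite range and distortion at most $D+\eta/2$, whose output law $\nu$ satisfies $H(\nu)/n<R'<R$ for some $R'$. One may assume that all its outputs have positive probability. Then $F=-\log\nu(f(X_1^n))$ is bounded.

Fill $[1,N]$ with $n$ runs of equally many $n$-blocks, separated by single idle letters, leaving $O(n^2)$ idle letters in all. Use $f$ on each block and a fixed $y_0$ on idle letters. The runs start in the $n$ different residues modulo $n$. By the mean ergodic theorem, the averages of $F$ over the runs approach in $L^1$ the $n$ shifts of one function that is invariant under the $n$-th power of the shift. The mean of these shifts is shift invariant, so it equals $H(\nu)$.

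Switch permanently to $y_0$ once the sum of $F$ over completed blocks exceeds $NR'$. This happens with probability tending to zero, and $\rho(X_0,y_0)$ is integrable, so the added distortion tends to zero. By Kraft's inequality there are at most $e^{NR'+\max F}$ output sequences.
\end{IEEEproof}

\subsection{Coding from the Remote Past}

Access to the letters before time $1$ does not lower the CRDF. Related comparisons of one-sided and two-sided formulations appear in \cite{dgo}.

\begin{lemma}\label{past}
Let $Y$ have finite range, and suppose that for each $t$ the conditional law of $Y_1^t$ given $X$ depends only on $X^t$. Then $\iota(Y)\ge R^c(d(Y))$.
\end{lemma}
\begin{IEEEproof}
Factor the conditional law as $\prod_t q_t(y_t|y_1^{t-1},X^t)$. Replace each factor by its conditional expectation given $X_{-m}^t$. As $m\to\infty$, the factors converge almost surely. The range is finite, so the rate and distortion converge too.

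For fixed $m$, concatenate many copies of the new reconstruction, with a constant output on the finitely many initial blocks that would need letters before time $1$. The result is a causal kernel, and the effect of the initial blocks vanishes in the limit.
\end{IEEEproof}

\begin{theorem}[Direct Coding Theorem]\label{direct}
$R^c(D)\le r(D)\le\RT(D)$ for every $D$.
\end{theorem}
\begin{IEEEproof}
The first inequality holds because codes are kernels. Let $Y$ be a remote kernel, and let $\Pi$ be its conditional probability vector given $X$. Put $I=I(X;Y)=I(\Pi;Y)$. By the strong functional representation lemma \cite{leg}, $Y$ can be realized as $\phi(\Pi,Z)$, with $Z$ independent of $X$ and
\[
H(Y|Z)\le I+\log(I+1)+4 .
\]

For fixed $z$, the vector $Y^{(z)}=\phi(\Pi,z)$ is a function of $X^0$ with finite range. It is therefore a limit in probability of functions of $X_{-m}^0$ with the same range. Concatenating these as in Lemma~\ref{past} produces causal codes. Thus $r(d(Y^{(z)}))\le H(Y^{(z)})/N$. Jensen's inequality gives
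\[
r(d(Y))\le\iota(Y)+\frac{\log(N\iota(Y)+1)+4}{N}.
\]
Apply this to longer and longer concatenations of $Y$, and then take the infimum over $Y$.
\end{IEEEproof}

\section{CONVERSE BOUNDS FOR CAUSAL CODES}

Let $Y$ be a causal code of length $N\ge k$. Put $J=\lfloor N/k\rfloor$, $s_j=(j-1)k$ and $I_j=\{s_j+1,\ldots,s_j+k\}$. Let $\hat Y_{I_j}$ be a most probable value of $Y_{I_j}$ given $X^{s_j}$. The \emph{unpredictability} of the code is
\[
p_k(Y)=\frac1J\sum_{j=1}^J e_j,\qquad e_j=\Pr(Y_{I_j}\ne\hat Y_{I_j}).
\]
The least distortion with which a block can be predicted from its past is
\[
D_k=\frac1k\sum_{i=1}^k\E\inf_y\E[\rho(X_i,y)\mid X^0].
\]
This section shows that unpredictability forces the rate of a code above the CRDF.

\subsection{Bounded Distortion}

Assume (B), and put $\delta(x,x')=\max_y|\rho(x,y)-\rho(x',y)|$. Fix a version $g(\cdot|a)$ of the law of $X_1$ given $X^0=a$.

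\begin{definition}[Coupling Cost]\label{gamma}
An \emph{$n$-step coupling rule} extends two pasts by successive pairs $(X_i,X_i')$, $1\le i\le n$. Each pair is drawn from a stochastic kernel, given the joint history, whose marginals are $g(\cdot|X^{i-1})$ and $g(\cdot|X'^{\,i-1})$. A random pair of pasts is \emph{admissible} if each has the law of $X^0$ and they almost surely differ in finitely many coordinates. Define
\[
\Gamma(n)=\inf_{\text{rules}}\ \sup_{\text{admissible pairs}}\ \E\sum_{i=1}^n\delta(X_i,X_i').
\]
\end{definition}

These rules are the couplings that underlie the nested distance \cite{pp}. For the usual source models the cost is bounded.

\begin{lemma}\label{examples}
$\sup_n\Gamma(n)<\infty$ in each of the following cases.
\begin{enumerate}
\item $X$ is a finite-alphabet Markov chain of any finite order.
\item There are $1>\gamma_0\ge\gamma_1\ge\cdots$ with $\sum_m\gamma_m<\infty$ such that, on a set of pasts of full measure, $\|g(\cdot|a)-g(\cdot|b)\|_{TV}\le\gamma_m$ whenever $a,b$ agree in their last $m$ letters.
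\item $X_t=\varphi(X_{t-1},\xi_t)$, with $\xi_t$ i.i.d.\ and independent of the past, and there is a metric $\Delta\ge\delta$ under which $X_0$ has a finite first moment and $\E\Delta(\varphi(x,\xi_1),\varphi(x',\xi_1))\le\alpha\Delta(x,x')$ for some $\alpha<1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) The two chains start in the same cyclic class, because their pasts once agreed. Run them independently until their states meet, and together afterwards. The expected meeting time is bounded.

2) Use the maximal coupling at each step, as in \cite{bfg}. Initially, and after each disagreement, the probability of no further disagreement is at least $\prod_m(1-\gamma_m)>0$.

3) Use the same $\xi_t$ for both sequences and sum a geometric series.
\end{IEEEproof}

\begin{theorem}\label{conv}
Assume (B). Let $Y$ be a causal code with finite range whose length is a multiple of $k$. For every $n\ge2$,
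\begin{equation}\label{convB}
\iota(Y)\ge R^c\Big(d(Y)+\frac{1+2\Gamma(n)}n\Big)+\frac{\log n}{kn}\,p_k(Y).
\end{equation}
Consequently, for $D>D_{\min}$,
\begin{equation}\label{explicit}
r(D)\ge R^c\Big(D+\frac{1+2\Gamma(n)}n\Big)+\frac{\log n}{kn}\,(D_k-D).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Put $\epsilon=1/n$. Fix $\Gamma'>\Gamma(n)$ and an $n$-step rule whose cost is at most $\Gamma'$ for all admissible pairs.

\emph{The virtual source.} Mark each block $I_j$ independently with probability $\epsilon$. Generate $X$ and $X'$ forward in time as follows.
\begin{itemize}
\item Before the first marked block, $X'=X$.
\item In a marked block, each pair of letters is drawn from $g(\cdot|X^{t-1})\otimes g(\cdot|X'^{\,t-1})$.
\item Each later maximal unmarked interval is cut, from its left end, into pieces of length $n$, the last possibly shorter. The rule is started afresh on each piece.
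\item After time $N$, $X$ continues according to $g$.
\end{itemize}
The step at time $t$ does not use the marks of later blocks. Given the marks and the joint history, each new letter has the law that $g$ assigns to its own past. Hence both sequences have the source law, even conditionally on the marks. Also, $X_{t+1}^\infty$ is conditionally independent of $X'^{\,t}$ and the marks, given $X^t$.

Let $Y'$ be the output of the code on $X'$. Then $H(Y')=H(Y)$, and $Y'$, viewed as a reconstruction of $X$, satisfies the hypothesis of Lemma~\ref{past}.

\emph{Distortion.} Given the marks, the pair of pasts at the start of each piece is admissible. The number of pieces is at most $N/n$ plus the number of marked blocks, so its mean is at most $2N/n$. Marked blocks contain $N/n$ letters on average. Therefore
\[
d(Y')\le d(Y)+\frac1N\E\sum_{t=1}^N\delta(X_t,X_t')\le d(Y)+\frac{1+2\Gamma'}n .
\]

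\emph{Information.} Let $\mathcal G_j$ be generated by the whole sequence $X$, by $X'^{\,s_j}$ and by the first $j-1$ marks. The outputs before $I_j$ are $\mathcal G_j$-measurable, so
\[
H(Y'|X)\ge\sum_j H(Y'_{I_j}|\mathcal G_j).
\]
By the conditional independence above, the mark of $I_j$ is independent of $\mathcal G_j$. If $I_j$ is marked, the law of $X'_{I_j}$ given $\mathcal G_j$ is its source law given $X'^{\,s_j}$. Thus the law of $Y'_{I_j}$ given $\mathcal G_j$ has the form $(1-\epsilon)\mu+\epsilon\pi$, where $\pi$ is its law given $X'^{\,s_j}$.

For any probability vectors $\mu$ and $\pi$,
\[
H((1-\epsilon)\mu+\epsilon\pi)\ge\epsilon\log(1/\epsilon)\,\big(1-\max_y\pi(y)\big).
\]
Indeed, by concavity it suffices to let $\mu$ be a point mass. Every other point $y$ then contributes at least $\epsilon\pi(y)\log(1/\epsilon)$ to the entropy.

Since $\E[1-\max_y\pi(y)]=e_j$, it follows that
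\[
\iota(Y')\le\iota(Y)-\frac{\log n}{kn}\,p_k(Y).
\]
Apply Lemma~\ref{past} and let $\Gamma'\downarrow\Gamma(n)$ to obtain (\ref{convB}). Finally, $\rho\le1$ gives $D_k\le d(\hat Y)\le d(Y)+p_k(Y)$, which yields (\ref{explicit}).
\end{IEEEproof}

\subsection{Gaussian Sources}

No coupling assumption is needed for Gaussian sources. The argument also covers the following nonstationary model, for which $R_N^c$, $p_k$ and $D_k$ are defined as before.
\begin{itemize}
\item[(M)] $X_t=0$ for $t\le0$, and $X_t=AX_{t-1}+W_t$ for $t\ge1$. The square matrix $A$ is arbitrary, the $W_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\rho(x,y)=|Cx-y|^2$.
\end{itemize}
Under (M), the linear map from $X_1^N$ to $W_1^N$ has norm at most $1+\|A\|$. Hence the covariance $K_N$ of $X_1^N$ satisfies
\begin{equation}\label{kappa}
K_N\succeq\kappa I,\qquad\kappa=\lambda_{\min}(\Sigma)/(1+\|A\|)^2 .
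\end{equation}

\begin{theorem}\label{gconv}
Assume (G) or (M), and fix $k$. There are constants $\beta>0$ and $v<\infty$, independent of $N$, with the following property. For every causal code $Y$ of length $N\ge k$ and every positive integer $m$ such that $\epsilon=(1-\cos\frac{\pi}{2m})/\beta<1$,
\begin{equation}\label{convG}
\iota(Y)\ge R_N^c\Big(d(Y)+\frac{\epsilon}{1-\epsilon}\big(\sqrt{d(Y)}+\sqrt v\big)^2\Big)+\frac{J}{Nm}\,p_k(Y).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Assume $\iota(Y)$ and $d(Y)$ are finite. (If $d(Y)=\infty$, the first term on the right is read as zero and only the information estimate below is needed.)

Let $\tilde X$ be an independent copy of $X$. Write $\tilde X=V+\bar X$, with $V$ and $\bar X$ independent zero-mean Gaussian sequences, independent of $X$. Under (G), take $V=\tilde X$ and $\bar X=0$. Under (M), take $V_1,\ldots,V_N$ i.i.d.\ $\mathcal N(0,\kappa I)$, which is possible by (\ref{kappa}). Put $v=\E|CV_1|^2$ and
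\[
X'=\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,\tilde X .
\]
This sequence has the source law. Let $Y'$ be the output of the code on $X'$, and define
\[
Y_t^\circ=(Y_t'-\sqrt\epsilon\,C\bar X_t)/\sqrt{1-\epsilon}.
\]
Then $Y^\circ$ is a causal kernel for $X$.

\emph{Distortion.} Consider all sequences on $[1,N]$, with $C$ acting letterwise. Then
\[
\sqrt{1-\epsilon}\,(CX-Y^\circ)=(CX'-Y')-\sqrt\epsilon\,CV .
\]
There is a matrix $L$ with $\E[V|\tilde X]=L\tilde X$, and so $\E[V|X']=\sqrt\epsilon\,LX'$. Since $LX'$ has the law of $\E[V|\tilde X]$, it follows that $\E|C\E[V|X']|^2\le\epsilon Nv$. Expand the square, condition the cross term on $X'$, and use the Cauchy--Schwarz inequality. This gives
\[
(1-\epsilon)\,d(Y^\circ)\le d(Y)+2\epsilon\sqrt{v\,d(Y)}+\epsilon v .
\]
Thus $d(Y^\circ)$ is at most the argument of $R_N^c$ in (\ref{convG}).

\emph{Information.} Since $\bar X$ is independent of $X$,
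\begin{equation}\label{ginfo}
I(X;Y^\circ)\le I(X;Y'|\bar X)\le H(Y)-H(Y'|X,\bar X).
\end{equation}
Let $S$ be the covariance of $X_{I_j}-\E[X_{I_j}|X^{s_j}]$. It does not depend on $j$. Split $V_{I_j}=V'+V''$ in a jointly Gaussian way, with $V'\sim\mathcal N(0,\beta S)$ independent of
\[
\mathcal G_j=\sigma(X,\bar X,V^{s_j},V'').
\]
Under (G), take $\beta=1$ and let $V'$ be the error of predicting $V_{I_j}$ from $V^{s_j}$. Under (M), take $\beta=\kappa/\|S\|$.

Let $E_1=X'_{I_j}-\E[X'_{I_j}|X'^{\,s_j}]$, and write $Y'_{I_j}=F(X'^{\,s_j},E_1)$. Obtain $E_2$ from $E_1$ by replacing $V'$ with an independent copy. Then $E_1,E_2$ are conditionally i.i.d.\ given $\mathcal G_j$. From $-\log u\ge1-u$,
\[
H(Y'_{I_j}|\mathcal G_j)\ge b_j:=\Pr\big(F(X'^{\,s_j},E_1)\ne F(X'^{\,s_j},E_2)\big).
\]
The pair $(E_1,E_2)$ is exchangeable, jointly Gaussian with $X'^{\,s_j}$ and uncorrelated with it, hence independent of it. Each member has covariance $S$, and their difference has covariance $2\epsilon\beta S$. Their cross covariance is therefore $\cos(\frac\pi{2m})S$.

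The next step is the rotation argument of Kindler and O'Donnell \cite{ko}. Take independent $G,G'\sim\mathcal N(0,S)$, independent of $X'^{\,s_j}$, and form
\[
G\cos\frac{i\pi}{2m}+G'\sin\frac{i\pi}{2m},\qquad i=0,\ldots,m .
\]
Consecutive vectors have the law of $(E_1,E_2)$. The first and last are independent, so their $F$-values agree with probability at most $1-e_j$. A union bound gives $e_j\le mb_j$. Consequently
\[
H(Y'|X,\bar X)\ge\sum_jH(Y'_{I_j}|\mathcal G_j)\ge Jp_k(Y)/m .
\]
Together with (\ref{ginfo}), this proves (\ref{convG}).
\end{IEEEproof}

\section{ATTAINABILITY OF THE CAUSAL RATE DISTORTION FUNCTION}

\subsection{The Criterion}

The following lemma converts predictable codes into remote kernels.

\begin{lemma}\label{tail}
Assume (B) or (G). Suppose that for every $k$ there is a sequence of causal codes, with finite ranges and lengths divisible by $k$, along which $\limsup d\le D$, $\limsup\iota\le R$ and $p_k\to0$. Then $\RT(D)\le R$.
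\end{lemma}
\begin{IEEEproof}
First let the codes take values in a compact set $\mathcal K$. Then $\rho(X_t,\cdot)$ is a random element of the separable Banach space of continuous functions on $\mathcal K$, and $b^2=\E\|\rho(X_0,\cdot)\|_\infty^2$ is finite. Put
\[
c_t=\E[\rho(X_t,\cdot)|\T],\qquad a_i=\E\big\|\E[\rho(X_0,\cdot)|X^{-i}]-c_0\big\|_\infty .
\]
Reverse martingale convergence gives $a_i\to0$.

For $t\in I_j$, the letter $\hat Y_t$ is a function of $X^{s_j}$. Hence $\E c_t(\hat Y_t)\le\E\rho(X_t,\hat Y_t)+a_{t-s_j}$. Replacing $\hat Y_t$ by $Y_t$ changes each of these two expectations by at most $b\sqrt{e_j}$. Therefore
\begin{equation}\label{taildist}
\frac1N\sum_{t=1}^N\E c_t(Y_t)\le d(Y)+\frac1k\sum_{i=1}^ka_i+2b\sqrt{p_k(Y)} .
\end{equation}
Let $Y^*$ be the remote kernel whose conditional law given $X$ is the law of $Y$ given $\T$. Its distortion is the left side of (\ref{taildist}), and $I(X;Y^*)\le H(Y^*)=H(Y)$. Pass to the limit along the sequence of codes, and then let $k\to\infty$. This proves the lemma under (B).

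Under (G), first project each $Y_t$ onto the ball of radius $u$ about the origin. This increases neither $\iota$ nor $p_k$. The projection is nonexpansive, so $\sqrt d$ increases by at most $\zeta_u=(\E(|CX_0|-u)_+^2)^{1/2}$. The compact case gives $\RT((\sqrt D+\zeta_u)^2)\le R$. Let $u\to\infty$.
\end{IEEEproof}

\begin{theorem}[Attainability Criterion]\label{main}
Let $X$ be stationary and ergodic. Assume either (G), or (B) together with
\begin{equation}\label{sublog}
\liminf_{n\to\infty}\frac{\Gamma(n)}{\log n}=0 .
\end{equation}
Then, for every $D>D_{\min}$,
\[
r(D)=R^c(D)\quad\text{if and only if}\quad\RT(D)=R^c(D).
\]
\end{theorem}
\begin{IEEEproof}
Sufficiency is Theorem~\ref{direct}. Suppose $r(D)=R^c(D)$. Since $D>D_{\min}$, there is a finite $\lambda\ge0$ with $R^c(D')\ge R^c(D)-\lambda(D'-D)$ for all $D'$.

Fix $k$. Choose codes with finite ranges and lengths divisible by $k$, such that $\limsup d\le D$ and $\limsup\iota\le R^c(D)$. Let $p=\limsup p_k$ along this sequence.

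Under (B), inequality (\ref{convB}) gives
\[
p\log n\le k\lambda(1+2\Gamma(n))\qquad\text{for all }n\ge2,
\]
so $p=0$ by (\ref{sublog}). Under (G), use (\ref{convG}), with $R_N^c\ge R^c$ and $\epsilon=O(m^{-2})$. It gives $p/(km)=O(m^{-2})$ as $m\to\infty$, so again $p=0$.

Lemma~\ref{tail} now yields $\RT(D)\le R^c(D)$. The reverse inequality is in Theorem~\ref{direct}.
\end{IEEEproof}

The theorem also covers codes and kernels with a fixed lookahead $\ell$. Apply it to the source with letters $X_t^{t+\ell}$, with distortion measured on the first component. This source has the same remote past, and its coupling cost is at most $\Gamma(n)+\ell$.

\subsection{Consequences}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{main}, the following hold.
\begin{enumerate}
\item If $\T$ is trivial, then $r(D)>R^c(D)$ for all $D_{\min}<D<D_{\max}$.
\item If $\mathcal X$ is finite, then $r(D)>R^c(D)$ whenever $D>D_{\min}$ and $R^c(D)>0$. This includes every stationary ergodic finite-alphabet Markov source of finite order, with any distortion satisfying (B).
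\item Let $X$ be scalar Gaussian with spectral density $\Psi$, let $C=1$, and let $0<D<\E X_0^2$. Then
\[
r(D)=R^c(D)\iff\int_{-\pi}^{\pi}\log\Psi(\omega)\,d\omega=-\infty .
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
1) Remote kernels are independent of $X$, so $\RT(D)=\infty$ for $D<D_{\max}$.

2) It suffices to show that $\RT$ takes only the values $0$ and $\infty$. Suppose $\RT(D)<\infty$ and let $\eta>0$. There is a finite set $\mathcal K\subset\mathcal Y$ with $\E\min_{y\in\mathcal K}c_0(y)\le D+\eta$, where $c_t$ is as in Lemma~\ref{tail}. The minimizers of $c_t$ over $\mathcal K$, with a fixed rule for ties, form a stationary finite-valued $\T$-measurable process. For a finite-alphabet source, every such process has entropy rate zero, because $\T$ is the Pinsker $\sigma$-algebra \cite{rs}. Thus $\RT(D+\eta)=0$ for every $\eta>0$, and $\RT(D)=0$. Markov sources satisfy (\ref{sublog}) by Lemma~\ref{examples}.

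3) Use the Szeg\H{o}--Kolmogorov theorem \cite[Ch.~XII]{doob}. If the integral is finite, $X$ is a one-sided moving average of i.i.d.\ variables. Then $\T$ is trivial and 1) applies. If the integral diverges, $X_1$ is a function of $X^0$, so $\T=\sigma(X)$. Every reconstruction with finite range is then a remote kernel, and $\RT\le R^c$.
\end{IEEEproof}

The fidelity criteria of \cite{sck} may depend on past source letters. If equality is demanded for all criteria with a finite source window, no coupling hypothesis is needed.

\begin{theorem}\label{allcrit}
Let $X$ be any stationary ergodic source on a Polish alphabet. The following are equivalent.
\begin{enumerate}
\item For every $m$, the source with letters $X_{t-m}^t$ satisfies $r(D)=R^c(D)$ for all distortions obeying (B) and all $D>D_{\min}$.
\item $X_1$ is almost surely a function of $X^0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
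If 2) holds, then $\T=\sigma(X)$ and $\RT\le R^c$, so Theorem~\ref{direct} gives 1).

Otherwise there is a Borel set $O$ such that $Z_t=1\{X_t\in O\}-\Pr(X_t\in O|X^{t-1})$ has variance $w>0$. Define $Z_t^{(m)}$ in the same way, conditioning only on $X_{t-m}^{t-1}$. Choose $m$ with $\eta=\E|Z_0-Z_0^{(m)}|<w/32$. Use $\mathcal Y=\{-1,1\}$ and the distortion $(1-yZ_t^{(m)})/2$.

For a causal code, let $u_t$ be the smaller of the two conditional probabilities of $Y_t$ given $X^{t-1}$. Then $|\E[Y_tZ_t|X^{t-1}]|\le2u_t$. Also
\[
H(Y)\ge\sum_tH(Y_t|X^{t-1})\ge\sum_t\E u_t .
\]
Hence $r(D)\ge\frac12-D-\eta$.

Now draw the $Y_t$ conditionally independently, with $\Pr(Y_t=y|X)=(1+yZ_t/4)/2$. Bounding relative entropy to the uniform law by the $\chi^2$-divergence shows that the rate is at most $w/16$. The distortion is at most $D=\frac12-\frac w8+\eta$, while $D_{\min}\le\frac12-\frac w2+\eta<D$. Lemma~\ref{past} gives
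\[
R^c(D)\le w/16<w/8-2\eta\le r(D).
\]
\end{IEEEproof}

The next result allows unstable sources and random dither. Put $D_\infty=\lim_kD_k$. Under (M),
\[
D_\infty=\sum_{i\ge0}\tr\big(CA^i\Sigma(A^i)^{\mathsf T}C^{\mathsf T}\big)\in[0,\infty].
\]

\begin{theorem}\label{ggap}
Assume (G) or (M), and let $0<D<D_\infty$. There is $\gamma>0$ such that the following holds for all large $N$. If $Z$ is independent of $X$, if $Y$ is a causal code of length $N$ for each value of $Z$, and if the overall distortion is at most $D$, then
\[
H(Y|Z)/N\ge R_N^c(D)+\gamma .
\]
\end{theorem}
\begin{IEEEproof}
First, $\sup_NR_N^c(D/2)<\infty$. To see this, add white Gaussian noise of small variance $\sigma^2$ to $X$ and multiply by $C$. The mutual information is at most $\frac12\log\det(I+K_N/\sigma^2)$, where $K_N$ is the covariance of $X_1^N$. Under (G) this is $O(N)$ by Hadamard's inequality. Under (M) it is $O(N)$ by (\ref{kappa}) and $\det K_N=(\det\Sigma)^N$. By convexity, $R_N^c$ has a supporting line $\Lambda_N$ at $D$ whose slope is bounded uniformly in $N$.

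Choose $k$ and $D<D'<D''<D_k$. Consider a deterministic code. For $t\in I_j$, each coordinate of $CX_t-\hat Y_t$ has the form $\tau G+\mu$. Here $\tau^2$ is the prediction variance, $G$ is standard normal and independent of $X^{s_j}$, and $\mu$ is a function of $X^{s_j}$. The square of this coordinate stochastically dominates $\tau^2G^2$. Since $\E G^4=3$, its integral over any event of probability $1-e_j$ is at least $\tau^2(1-\sqrt{3e_j})$. Apply this to the event $Y_{I_j}=\hat Y_{I_j}$ and sum:
\[
N\,d(Y)\ge JkD_k\big(1-\sqrt{3p_k(Y)}\big).
\]
For large $N$, every code with $d(Y)\le D'$ therefore has $p_k(Y)\ge p_0=(1-D''/D_k)^2/3$. For such codes, (\ref{convG}) gives
\[
\iota(Y)\ge\Lambda_N(d(Y))+\frac{p_0}{2km}-O(m^{-2}),
\]
uniformly in $N$. Fix $m$ so large that the last two terms total at least some $\gamma'>0$.

Every code satisfies $\iota(Y)\ge\Lambda_N(d(Y))$. By Markov's inequality, the distortion given $Z$ is at most $D'$ with probability at least $1-D/D'$. Averaging over $Z$ proves the theorem with $\gamma=\gamma'(1-D/D')$.
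\end{IEEEproof}

\noindent{\bf LQG Control.} Consider the fully observed plant $X_{t+1}=AX_t+BU_t+W_{t+1}$, $X_1=W_1$, with noise as in (M). Let $(A,B)$ be stabilizable, let $Q,M\succ0$, and let $P$ be the stabilizing solution of the associated Riccati equation. The \emph{excess cost} of a policy is the amount by which
\[
\frac1N\E\Big[\sum_{t=1}^N(X_t^{\mathsf T}QX_t+U_t^{\mathsf T}MU_t)+X_{N+1}^{\mathsf T}PX_{N+1}\Big]
\]
exceeds its unconstrained minimum $(1+1/N)\tr(P\Sigma)$. Let $F_N(D)$ be the infimum of the directed information rate $\frac1N\sum_tI(X_1^t;U_t|U_1^{t-1})$ over causal policies with excess cost at most $D$. This is the lower bound studied in \cite{tanaka,kh,ack}.

\begin{corollary}\label{lqg}
Let $D>0$. If $A$ has spectral radius less than one, assume also that $D$ is below the limiting excess cost of $U\equiv0$. Suppose that the controller learns about the state only through prefix-free messages on a noiseless link. Private or shared randomness independent of the noise is allowed. Then there is $\gamma>0$ such that, for all large $N$, excess cost at most $D$ requires an expected rate of at least $F_N(D)+\gamma$.
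\end{corollary}
\begin{IEEEproof}
Put $\bar M=M+B^{\mathsf T}PB$, $K=\bar M^{-1}B^{\mathsf T}PA$ and $C=\bar M^{1/2}K$. Completing squares shows that the excess cost is $\frac1N\sum_t\E|\bar M^{1/2}(U_t+KX_t)|^2$.

Let $X^\circ$ be the uncontrolled state, which obeys (M). The difference $X_t-X_t^\circ$ is a linear function of $U_1^{t-1}$. Hence
\[
Y_t=-\bar M^{1/2}\big(U_t+K(X_t-X_t^\circ)\big)
\]
defines a causal bijection from $U$ to $Y$ with a causal inverse. It turns policies into causal kernels for $X^\circ$, the excess cost into $\frac1N\sum_t\E|CX_t^\circ-Y_t|^2$, and directed information into $I(X^\circ;Y)$. Thus $F_N=R_N^c$. If $Z$ collects all the randomness of the scheme, the expected message length in nats is at least $H(Y|Z)$.

If $A$ is stable, $D_\infty$ is the limiting excess cost of $U\equiv0$. Otherwise $A$ has an eigenvector $x$ with an eigenvalue of modulus at least one. Since $A-BK$ is stable, $Kx\ne0$, and so $D_\infty=\infty$. Apply Theorem~\ref{ggap}.
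\end{IEEEproof}

\section{SHARPNESS OF THE LOGARITHMIC THRESHOLD}

This section shows that (\ref{sublog}) cannot be relaxed to $\Gamma(n)=O(\log n)$. The source emits random data together with one parity check for each dyadic block of data. A change in the past affects only logarithmically many of the next $n$ checks, but this is enough to make sparse perturbations unprofitable. The construction is suggested by tree codes \cite{schulman} and by Dyson's hierarchical model \cite{dyson}.

\begin{theorem}\label{sharp}
There is a stationary ergodic binary source, with entropy rate $h>0$ and Hamming distortion, such that $\Gamma(n)\le8\log_2n+20$ for all $n$ and, for $0<D<D_{\max}$,
\[
r(D)=R^c(D)=R(D)=h\,(1-D/D_{\max}),\qquad\RT(D)=\infty .
\]
\end{theorem}

\subsection{Construction}

Let $q=2^{16}$, and let $\xi_t$, $t\in\mathbb Z$, be i.i.d.\ uniform on the field $\mathbb F_q$. Let $\theta$ be an independent uniform $2$-adic integer.

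An \emph{$\ell$-block} is a set of $2^\ell$ consecutive integers whose last element $b$ satisfies $b+\theta\equiv0\pmod{2^\ell}$. For $\ell\ge1$ its \emph{check time} is $b+2^{\ell-1}$. Almost surely, every $t$ is the check time of exactly one block $B(t)$. The level $\ell(t)$ of that block is one more than the $2$-adic valuation of $t+\theta$.

Linear checks $\chi_\ell:\mathbb F_q^{2^\ell}\to\mathbb F_q$ are chosen recursively. For a vector $u$ on an $\ell$-block, let $w(u)$ be its number of nonzero entries. Let $c'(u)$ count the sub-blocks of positive level, including the block itself, on which its check is nonzero. Put
\[
z_\ell=\sum_{u\ne0}q^{-7w(u)/4-c'(u)/4}.
\]
Then $z_0\le q^{-3/4}$. A uniformly random linear form vanishes on a given nonzero vector with probability $1/q$. So $\chi_\ell$ can be chosen with
\[
z_\ell\le(q^{-1/4}+q^{-1})\big((1+z_{\ell-1})^2-1\big)\le z_{\ell-1}/2 .
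\]
Fix these choices. Then
\begin{equation}\label{prod}
\prod_{\ell\ge0}(1+z_\ell)^2\le\exp(4q^{-3/4})\le1+8q^{-3/4}.
\end{equation}

Write $P_t(u)=\chi_{\ell(t)}(u_{B(t)})$. An \emph{indicator word} represents an element of a finite set by a binary word with a single one. \emph{Frame} $t$ consists of
\begin{itemize}
\item the indicator word of $\xi_t$, of length $q$;
\item the indicator word of $(\xi_{t-1},\xi_t,P_t(\xi),\ell(t)\bmod2)$, of length $2q^3$;
\item zeros, up to a fixed prime total length $L>q+2q^3$.
\end{itemize}
The source $X$ is the concatenation of the frames, shifted by an independent uniform phase modulo $L$. The phase and $\theta$ together form the \emph{clock} $\Theta$.

The product of the $2$-adic rotation and an i.i.d.\ shift is ergodic. The source is a factor of a tower of height $L$ over this product, so it is stationary and ergodic. Each frame has two ones, so $D_{\max}=2/L$.

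Every left half-line of $X$ determines the clock almost surely. The residues modulo $L$ at which ones occur form a translate of a fixed nonempty proper subset. Since $L$ is prime, this determines the phase. Next, the class of $t$ modulo $2$ with $t+\theta$ odd is the one on which $\ell(t)\bmod2$ is constant. Repeating this argument in the other class gives all digits of $\theta$. Given the past, the only new randomness in frame $t$ is thus $\xi_t$, and $h=(\log q)/L$.

\subsection{Coupling Cost and Rate Distortion Function}

\begin{lemma}\label{enum}
Fix the clock and integers $s<e$. Extend $u\in\mathbb F_q^{[s,e]}$ by zeros, and put
\[
M_0(u)=\#\{t\in(s,e]:u_t\ne0\}+\#\{t\in(s,e]:(u_{t-1},u_t,P_t(u))\ne0\}.
\]
Then $\sum_uq^{-M_0(u)}\le q^{1/2}$.
\end{lemma}
\begin{IEEEproof}
The zero vector contributes $1$. Vectors with no zero entry contribute at most $q^{e-s+1}q^{-2(e-s)}\le1$ in total.

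For any other $u$, let $w$ be its number of nonzero entries, and let $c=\#\{t\in(s,e]:P_t(u)\ne0\}$. The first term of $M_0$ is at least $w-1$. A proper subset of $w$ vertices of a path meets at least $w$ edges, so the second term is at least $\max(w,c)\ge3w/4+c/4$. Hence
\[
\sum_uq^{-M_0(u)}\le2+q(\Phi-1),\qquad\Phi=\sum_uq^{-7w/4-c/4},
\]
where the sum defining $\Phi$ runs over all of $\mathbb F_q^{[s,e]}$.

Call a block \emph{complete} if it is a singleton $\{t\}$ with $t\le e$, or if its check time is at most $e$. Sub-blocks of complete blocks are complete, and the maximal complete blocks partition $(-\infty,e]$. If a maximal one has level $\ell$ and last element $b$, then the check time of its parent exceeds $e$ and is at most $b+2^{\ell+1}$. Thus $e-2^{\ell+1}<b\le e$, and there are at most two maximal complete blocks of each level.

A complete block on which $u$ has a nonzero check meets $[s,e]$, so its check time lies in $(s,e]$. Distinct blocks have distinct check times. Therefore $c$ is at least the sum of $c'$ over the maximal complete blocks. It follows that $\Phi\le\prod_\ell(1+z_\ell)^2$. By (\ref{prod}),
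\[
\sum_uq^{-M_0(u)}\le2+8q^{1/4}=130<256=q^{1/2}.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{sharp}]
\emph{Coupling cost.} The two pasts in an admissible pair have the same clock. Draw identical next bits when the two conditional laws agree, and independent bits otherwise. Let frame $0$ contain time $0$. The first words of all later frames then agree, so $\xi_t=\xi_t'$ for $t\ge1$.

A frame $t\ge2$ can differ only if $B(t)$ contains a nonpositive integer. This requires $t<3\cdot2^{\ell(t)-1}$, which allows at most two values of $t$ for each level. At most $\log_2n+1$ levels have $2^{\ell-1}<n$, and at most one $t\in[1,n]$ has $2^{\ell(t)-1}\ge n$. Including frames $0$ and $1$, at most $2\log_2n+5$ of the frames $0,\ldots,n$ differ. Each differs in at most four bits, which gives the bound on $\Gamma(n)$.

\emph{An exponential bound.} For a binary sequence $y$ with finitely many ones, let $G(X,y)=\sum_iy_i(2X_i-1)$. This is the Hamming distortion saved relative to the all-zero reproduction. The claim is that
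\begin{equation}\label{mgf}
\E\big[q^{G(X,y)/2}\mid\Theta\big]\le1 .
\end{equation}

Fix the clock. Deleting ones of $y$ from the padding, or from a word in which $y$ has several ones, cannot decrease $G$. So assume that each word of $y$ is either zero or a \emph{guess}, meaning that it has a single one. A correct guess contributes the factor $q^{1/2}$, and a wrong one the factor $q^{-1/2}$. Call a frame \emph{full} if both its words are guesses.

The factor of a frame $t$ that is not full is at most $q^{1/2}$. Either word of the frame determines $\xi_t$, so the conditional mean of this factor given $\xi^{t-1}$ is at most $\max(1,2q^{-1/2})=1$.

Group each maximal run $(s,e]$ of full frames with the preceding frame $s$. Given $\xi^{s-1}$, let $M_1(u)$ count the wrong guesses in $(s,e]$ when $\xi_s^e=u$. The conditional mean of the factor of the group is at most
\[
q^{1/2}\,q^{e-s}\,q^{-(e-s+1)}\sum_uq^{-M_1(u)}=q^{-1/2}\sum_uq^{-M_1(u)}.
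\]
A guess can be correct only if $u$ solves a system of affine equations. Write each factor of $q^{-M_1(u)}$ as $q^{-1}+(1-q^{-1})1\{\text{correct}\}$ and expand the product. An affine system has no more solutions than the corresponding homogeneous system. Hence $\sum_uq^{-M_1(u)}\le\sum_uq^{-M_0(u)}$. By Lemma~\ref{enum}, the conditional mean of the group is at most $1$. Taking conditional expectations from the last frame backwards proves (\ref{mgf}).

\emph{Rate distortion function.} Let $Y$ be any reconstruction of length $N$, extended by zeros. The clock is a function of $X$. By (\ref{mgf}) and the variational formula for relative entropy,
\[
I(X;Y)\ge I(X;Y|\Theta)\ge\frac{\log q}2\,\E G(X,Y)=\frac{N\log q}2\Big(\frac2L-d(Y)\Big).
\]
Thus $R(D)\ge h(1-D/D_{\max})$.

Conversely, reproduce the first $\lfloor\alpha N\rfloor$ bits exactly and output zeros afterwards. This is a causal code. Its rate tends to $\alpha h$ and its distortion to $(1-\alpha)D_{\max}$. Since $R\le R^c\le r$, the three functions coincide.

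Finally, the proof of Corollary~\ref{cor}-2) shows that $\RT$ takes only the values $0$ and $\infty$ for every finite-alphabet source. Here $\RT(D)\ge r(D)>0$, so $\RT(D)=\infty$.
\end{IEEEproof}

\section{CONCLUSION}

For stationary ergodic Gaussian sources with squared error, and for bounded distortions with coupling cost $o(\log n)$, causal codes attain the CRDF above $D_{\min}$ exactly when the remote past suffices for optimal coding. At coupling cost of order $\log n$ this equivalence can fail. The same method shows that the directed information bound of fully observed LQG control with nonsingular noise is not attained over a noiseless link at any intermediate cost.

The gaps obtained are explicit but are not claimed to be tight, and the value of $r(D)$ for general sources with memory is not determined here. The source of Section~V contains a clock and is not mixing. Whether the threshold remains sharp among mixing finite-alphabet sources is left open.

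\end{document}
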